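\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,natbib,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Layerwise Identifiability of\\ Exponential Family Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential family attention (EFA) uses a transformer to map the context of an observation to the natural parameter of its conditional distribution. Its existing identifiability theory concerns the last layer and assumes a linear readout. We prove that the conditional law of one scalar response identifies \emph{every} layer: the attention weights up to the order of the heads, and the hidden states up to linear maps (affine maps in a one-layer model). The result holds at a fixed context length, for any depth and number of heads, with or without causal masking and residual connections. The value embedding, feed-forward maps and readout are unknown analytic functions. Only the true model is subject to diversity conditions, and these hold for almost every parameter value when its nonlinear maps are sufficiently wide networks. With state dimension $m$ and $H$ heads, length $m+H+5$ suffices for bidirectional models and $2m+H+7$ for causal ones, while identifiability can fail at length $m-1$. For the basic one-layer, one-head model, a linear independence condition on the readout is enough.
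\end{abstract}

\section{Introduction}

Self-attention represents each observation by a weighted average over its context, and a transformer repeats this operation over several layers \citep{vaswani}. Exponential family attention (EFA), due to \citet{efa}, turns the architecture into a probabilistic model for labeled measurements such as temperatures across cities. It is tempting to read the fitted embeddings and attention weights as findings, for instance about which cities are informative for which others. This is justified only if all parameter values that give the same distribution lead to the same reading.

The main result of \citet[Theorem 1]{efa} addresses this question by adapting \citet{roeder}. It states that a representation which enters the natural parameter linearly is determined up to a linear map. It does not cover the attention weights, the input embeddings, or earlier layers. For real-valued responses, its assumptions are also insufficient for the last layer, since a scalar linear readout sees only one direction (Example~\ref{ex:fail}).

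\textbf{Layerwise identifiability.} We show that a nonlinear readout reveals the whole network. Take an EFA model that satisfies our diversity conditions, and any second model of the same shape with arbitrary analytic nonlinear maps. If the two assign the same conditional law to one response, then in every layer their attention weights agree and their hidden states differ by a linear change of coordinates (an affine one if there is a single layer).

The closest result that we know for deep transformers is that of \citet{kondaB}. It requires both models to have feed-forward layers of one known form, an output with at least as many coordinates as the hidden state, and input tokens that range over the whole state space. We remove all three requirements. Here the feed-forward maps are nonparametric, the output is one number, and each input token moves along an unknown curve.

\textbf{Ingredients of the proof.} There are three. (1) \emph{Virtual interventions}: if a feed-forward map satisfies no rational differential equation of bounded order, then we may differentiate with respect to a hidden state as though it were an input. (2) \emph{A pooling lemma}: two systems of long weighted averages that determine each other are related by projective maps, head by head. (3) \emph{The form of the scores}: additive embeddings and bilinear scores force these projective maps to be affine.

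\textbf{This work.} We prove layerwise identifiability (Theorem~\ref{thm:main}) and show that its assumptions hold generically (Proposition~\ref{prop:generic}). We give an elementary condition for the basic model (Theorem~\ref{thm:one}) and a nearly matching lower bound on the context length (Proposition~\ref{prop:short}). Our results concern the exponential family term of the EFA likelihood, with continuously varying context values. We add nothing on the purely categorical term, which is the setting of \citet{roeder}. Appendix~\ref{app:related} discusses related work.

\section{EFA with unknown nonlinear maps}\label{sec:model}

A data point has labels $x\in[D]^I$, where $D\ge2$, and real values $y_1,\dots,y_I$. We model $y_I$ given $x$ and $y:=(y_1,\dots,y_{I-1})$. Placing the target last loses nothing, because a causal model ignores later positions and a bidirectional model allows us to reorder them. Position $j$ \emph{sees} the positions in $\cV(j)$, which is $[j]$ in a causal model and $[I]$ in a bidirectional one.

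The \emph{shape} of a model consists of this mask, the depth $L\ge1$, the number of heads $H$, the state dimension $m=Hd\ge2$, and an indicator $R\in\{0,1\}$ of residual connections. The natural parameter is computed as follows.
\begin{enumerate}[leftmargin=0.6cm]
\item Add label and positional embeddings, $e_k:=\beta_{x_k}+p_k\in\RR^m$. With a value embedding $\lambda:\RR\to\RR^m$, put $r^0_k:=e_k+\lambda(y_k)$ for $k<I$, and $r^0_I:=e_I+\lambda_{\rm mask}$.
\item Head $h$ of layer $\ell$ has a query--key product $B^\ell_h\in\RR^{m\times m}$ and a value matrix $W^\ell_h\in\RR^{d\times m}$. It computes
\[
w^{\ell h}_{jk}:=\exp\big((r^{\ell-1}_j)^\top B^\ell_h r^{\ell-1}_k\big),\qquad
S^{\ell h}_j:=\sum_{k\in\cV(j)}w^{\ell h}_{jk}\,(1,W^\ell_h r^{\ell-1}_k)=:Z^{\ell h}_j\,(1,\bar v^{\ell h}_j).
\]
Its attention weights are $w^{\ell h}_{jk}/Z^{\ell h}_j$, and its output is $\bar v^{\ell h}_j$. Stacking the heads gives $W^\ell\in\RR^{m\times m}$, $S^\ell_j\in\RR^{m+H}$ and $\bar v^\ell_j\in\RR^m$.
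\item With an output matrix $O^\ell=(O^\ell_1,\dots,O^\ell_H)\in\RR^{m\times m}$, put
\[
u^\ell_j:=R\,r^{\ell-1}_j+O^\ell\bar v^\ell_j,\qquad r^\ell_j:=\Phi^\ell(u^\ell_j).
\]
The feed-forward maps $\Phi^1,\dots,\Phi^{L-1}$ take values in $\RR^m$. The readout $\Phi^L$ is scalar.
\item Draw $y_I$ from a fixed minimal one-parameter exponential family with natural parameter $J_\theta(x,y):=r^L_I$.
\end{enumerate}
Here $\theta$ collects all vectors, matrices and maps. The \emph{nodes} are the pairs $(\ell,j)$ with $1\le\ell<L$, together with $(L,I)$. For a node $a=(\ell,j)$ we write $u_a$ and $r_a$ for $u^\ell_j$ and $r^\ell_j$. When $L=1$ the only node sees all positions, and we count the model as bidirectional.

\textbf{Parameter space.} Fix a nonempty open box $U\subset\RR^{I-1}$, however small. The space $\Theta$ contains all models of the given shape in which $\lambda$ is real analytic, and each $\Phi^\ell$ is real analytic on a connected open set containing its inputs for $(x,y)\in[D]^I\times U$. Two models give the same conditional law on this set exactly when their functions $J$ agree there.

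\begin{remark}[The original model]
The value component in Section 2.2 of \citet{efa}, with scalar values, has $L=H=1$, $R=0$ and $O^1=\mathrm{Id}$. Their embedding and unembedding functions are our $\lambda$ and $\Phi^1$. Their concatenation of embeddings amounts to placing $\beta$ and $\lambda$ in complementary coordinate subspaces, which all our results allow.
\end{remark}

\section{Identifiability guarantees for EFA}\label{sec:theory}

Section~\ref{sec:def} defines layerwise identifiability and Section~\ref{sec:main} establishes it. Section~\ref{sec:one} treats the basic model, and Section~\ref{sec:short} treats short contexts. A tilde always marks the quantities of a second model $\tilde\theta$.

\subsection{What layerwise identifiability means}\label{sec:def}

\citet{efa} write $J$ as the inner product of a feature vector and a constant vector (their Assumption 1), and assume that the features span their space (their Assumption 4). These conditions do not determine the features.

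\begin{example}[Spanning features are not enough]\label{ex:fail}
Take $L=H=1$, $R=0$, $B=0$, $W=O=\mathrm{Id}$, $p_k=\lambda_{\rm mask}=0$ and $I\ge2$. Let the label embeddings span the first $m-2$ coordinates, and let the readout return the last coordinate of the feature vector $u^1_I$. Compare $\lambda(t)=(0,\dots,0,t^2,t)$ with $\tilde\lambda(t)=(0,\dots,0,t^3,t)$. Both models have $J=I^{-1}\sum_{k<I}y_k$, and in both the features span $\RR^m$. But $\tilde u^1_I$ is cubic in $y$ while $u^1_I$ is quadratic, so no linear map takes $u^1_I$ to $\tilde u^1_I$.
\end{example}

The matrix constructed in their proof relates the features only at the data points used to construct it. We therefore need different assumptions, and we aim for a stronger conclusion.

\begin{definition}[Layerwise identifiability]\label{def:id}
A model $\theta\in\Theta$ is layerwise identifiable if the following holds for every $\tilde\theta\in\Theta$ with $J_{\tilde\theta}=J_\theta$ on $[D]^I\times U$. There are permutations $\sigma_\ell$ of the heads and invertible linear maps $G_\ell,C_\ell$ of $\RR^m$ (affine maps if $L=1$) such that
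\begin{equation}\label{eq:id}
\tilde r^{\ell-1}_k=G_\ell\,r^{\ell-1}_k,\qquad
\tilde u^\ell_j=C_\ell\,u^\ell_j,\qquad
\tilde w^{\ell h}_{jk}/\tilde Z^{\ell h}_j=w^{\ell\sigma_\ell(h)}_{jk}/Z^{\ell\sigma_\ell(h)}_j
\end{equation}
for all nodes $(\ell,j)$, all $k\in\cV(j)$, all heads $h$ and all $(x,y)\in[D]^I\times U$.
\end{definition}

\subsection{Proving layerwise identifiability}\label{sec:main}

We require the context length to satisfy
\begin{equation}\label{eq:length}
I\ge m+H+5\quad\text{(bidirectional)},\qquad I\ge 2m+H+7\quad\text{(causal)}.
\end{equation}
Call a position $j$, and any node at that position, \emph{long} if the model is bidirectional or $j\ge m+H+4$. Under \eqref{eq:length}, a long position sees at least $m+H+3$ positions other than itself and $I$. Moreover, at least $m+3$ positions other than $I$ are long.

\begin{assumption}[Diversity of the weights]\label{as:weights}
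In each layer, $W^\ell$ and $O^\ell$ are invertible, every $B^\ell_h$ is nonzero, and $\bigcap_h\ker (B^\ell_h)^\top=\{0\}$. For every $x$, any $m+1$ of the vectors $e_1,\dots,e_{I-1}$ are affinely independent. Each $\Phi^\ell$ is defined on all of $\RR^m$. If $R=1$, then $\Phi^1$ is not invariant under any nonzero translation.
\end{assumption}

\begin{assumption}[Diversity of the contexts]\label{as:contexts}
For every $x$ and almost every $y$:
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item For each long node $a$, the matrix $\partial u_a/\partial y$ has rank $m$, we have $\partial u_a/\partial y_k\ne0$ for some long $k<I$, and the backpropagated gradient $\partial J/\partial r_a$ is nonzero. For distinct long nodes $a,b$, the matrix $\partial(u_a,u_b)/\partial y$ has rank greater than $m$.
\item For each long node $(\ell,j)$ with $\ell\ge2$ and each $k\in\cV(j)$, the matrix $\partial u^\ell_j/\partial r^{\ell-1}_k$ is invertible. For $\ell\ge2$ and $k<k'<I$, the matrix $\partial S^\ell_I/\partial(r^{\ell-1}_k,r^{\ell-1}_{k'})$ has rank $m+H$.
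\item For each long node $(1,j)$, any $m+H$ of the vectors $\partial S^1_j/\partial y_k$, $k\in\cV(j)\setminus\{j,I\}$, are linearly independent. For each head, $\kappa:=(B^1_h)^\top r^0_j$ satisfies $\kappa\cdot\beta_1\ne\kappa\cdot\beta_2$, the function $\kappa\cdot\lambda$ is nonconstant, and the curve $t\mapsto e^{\kappa\cdot\lambda(t)}(1,W^1_h\lambda(t))$ does not lie on a straight line.
\end{enumerate}
\end{assumption}

Call an analytic map $\Phi$ \emph{free to order $\nu$} if the coordinates $u_1,\dots,u_m$ and the partial derivatives $\partial^\alpha\Phi_i(u)$, $|\alpha|\le\nu$, are algebraically independent over $\QQ$ as functions of $u$.

\begin{assumption}[Diversity of the nonlinear maps]\label{as:maps}
Each $\Phi^\ell$ is free to order $\nu$, where $\nu=\nu(m,L,I)\ge2$ is the finite number fixed in Appendix~\ref{app:main}.
\end{assumption}

The first two assumptions exclude unused directions and duplicated nodes. The third excludes maps with special structure, such as the linear readout in Example~\ref{ex:fail}. All three hold generically, as we prove in Appendix~\ref{app:generic}.

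\begin{proposition}[Satisfiability of the assumptions]\label{prop:generic}
Assume \eqref{eq:length}. Fix invertible matrices $O^\ell$, and let $B^\ell_h=(Q^\ell_h)^\top K^\ell_h$ with $Q^\ell_h,K^\ell_h\in\RR^{d\times m}$. Restrict the label embeddings to any fixed nonzero subspace, and the values of $\lambda$ to any fixed nonzero subspace. Let each of $\lambda,\Phi^1,\dots,\Phi^L$ be a polynomial of sufficiently high degree, or a sufficiently wide network with one hidden layer of tanh, GELU or SiLU units. Then Assumptions~\ref{as:weights} to~\ref{as:maps} hold for Lebesgue almost every parameter value.
\end{proposition}

The following is our main theorem. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Layerwise identifiability of EFA]\label{thm:main}
Assume \eqref{eq:length}. Every model that satisfies Assumptions~\ref{as:weights} to~\ref{as:maps} is layerwise identifiable. In the notation of Definition~\ref{def:id}, and with $G_{L+1}:=1$,
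\begin{equation}\label{eq:maps}
\tilde\Phi^\ell=G_{\ell+1}\circ\Phi^\ell\circ C_\ell^{-1}\quad\text{on the domain of }\tilde\Phi^\ell .
\end{equation}
If $L\ge2$, then for all layers and heads we also have
\begin{equation}\label{eq:weights}
G_\ell^\top\tilde B^\ell_hG_\ell=B^\ell_{\sigma_\ell(h)},\qquad
\tilde O^\ell_h\tilde W^\ell_hG_\ell=C_\ell O^\ell_{\sigma_\ell(h)}W^\ell_{\sigma_\ell(h)},\qquad
R\,(C_\ell-G_\ell)=0 .
\end{equation}
\end{theorem}

No diversity assumption is placed on $\tilde\theta$. For $L\ge2$ the list of symmetries is exact: by induction on the layers, the relations $\tilde r^0_k=G_1r^0_k$, \eqref{eq:maps} and \eqref{eq:weights} imply $J_{\tilde\theta}=J_\theta$.

\subsection{An elementary condition for the basic model}\label{sec:one}

The order $\nu$ that our proof provides is very large. For one layer and one head, Assumption~\ref{as:maps} can be replaced by a first-order condition. The proof is in Appendix~\ref{app:one}.

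\begin{theorem}[Identifiability with a small readout]\label{thm:one}
Let $L=H=1$ and $I\ge2m+4$. Suppose that Assumptions~\ref{as:weights} and~\ref{as:contexts} hold, and that the $m+1$ functions $\partial_1\Phi^1,\dots,\partial_m\Phi^1$ and $u\cdot\nabla\Phi^1(u)$ are linearly independent over $\RR$. Then the model is layerwise identifiable, and \eqref{eq:maps} holds.
\end{theorem}

The condition holds for $\|u\|^2$ and for $\sum_i\tanh u_i$. By analyticity, it therefore holds for almost every one-hidden-layer tanh network with at least $m$ units.

\begin{remark}[Recovering the original claim]
A one-hidden-layer tanh network with the fewest possible units is determined by its function up to the order and signs of the units \citep{sussmann}. Suppose that $\Phi^L$ is such a network and that $\tilde\Phi^L$ is a tanh network with equally many units. Under either theorem, \eqref{eq:maps} shows that their hidden layers and output vectors differ by a signed permutation. This strengthens the conclusion asked for in Definition 2 of \citet{efa}.
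\end{remark}

\subsection{How long the context must be}\label{sec:short}

A short context can be stored in the hidden state without loss, and the readout can then undo the attention. Appendix~\ref{app:short} makes this precise.

\begin{proposition}[Failure for short contexts]\label{prop:short}
Suppose that $L=1$ or $R=1$, and that $2\le I\le m-1$. Then there is a box $U$ for which no model in $\Theta$ is layerwise identifiable.
\end{proposition}

For these shapes, the bidirectional bound in \eqref{eq:length} is thus within $H+5$ of the best possible, and the causal bound has the optimal order $m$. Neither bound depends on the depth.

\section{Discussion}

We have shown that one scalar response determines all attention weights and hidden representations of a generic EFA model, even when its nonlinear maps are unknown functions. The context only has to be comparable in length to the state dimension.

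The results have limits. The network widths needed in Proposition~\ref{prop:generic} grow with $\nu$ and far exceed those used in practice; only Theorem~\ref{thm:one} avoids this. We do not cover ReLU maps, or context values confined to a discrete set such as counts. Finally, we assume exact equality of conditional laws, and we leave open how quickly estimated representations converge.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Related work}\label{app:related}

\textbf{Identifiable representations.} \citet{roeder} proved linear identifiability of the last layer of softmax models with more classes than features. \citet{marconato} described what remains true without their diversity condition. \citet{nelson} obtained approximate identifiability of intermediate layers when the rest of the network is locally bi-Lipschitz, which a scalar readout of a multivariate state cannot be.

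\textbf{Identifiability of attention.} \citet{tran} found the symmetries of one multi-head layer, and \citet{kim} recovered such a layer from queries to a scalar linear readout. \citet{henry} treated deep attention without normalization, and \citet{kondaA} treated deep single-head softmax stacks. \citet{kondaB} identified full decoders with SwiGLU layers from their outputs on soft tokens, given full-rank embedding and unembedding matrices. That theorem covers pre-normalization, rotary positions and narrow feed-forward layers, so it is not a special case of ours. None of these attention results allows unknown nonlinear maps.

\textbf{Compositions of unknown functions.} \citet{hm} studied nested additive models with unknown univariate links. The preprint \emph{Global Identifiability of Shallow Kolmogorov--Arnold Networks} (arXiv:2612.09318) identifies several additive hidden units once the inputs are about twice as numerous, a count similar to that of Theorem~\ref{thm:one}. \citet{kohn} used generic polynomial activations to identify multilayer perceptrons.

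\textbf{Sources of the method.} The idea that superpositions satisfy algebraic differential equations which generic functions avoid goes back to Hilbert and to \citet{ostrowski}; \citet{filom} developed it for neural networks. We take the action of derivations on K\"ahler differentials from \citet{johnson} and \citet{ax}. The construction for Proposition~\ref{prop:short} follows the injective encoding idea of \citet{zaheer}.

\section{Two lemmas}\label{app:lemmas}

Let $\KK$ be the field of fractions of the real analytic functions on $U$, and let $\partial_k:=\partial/\partial y_k$. Spans and ranks are over $\KK$ unless we say otherwise. A \emph{vector field} is an operator $V=\sum_kc_k\partial_k$ with $c_k\in\KK$. A \emph{derivation} is any additive map $\delta:\KK\to\KK$ that obeys the product rule. It kills $\QQ$, but it need not kill other real constants.

A \emph{list} $\Lambda$ is a finite tuple in $\KK$. We call $f$ a \emph{function of} $\Lambda$ if every vector field that kills $\Lambda$ kills $f$. Equivalently, the gradient of $f$ lies in the span of the gradients of $\Lambda$. Suppose that a list $z$ has independent gradients and $f$ is a function of $z$. Then $\nabla f=\sum_if_i\nabla z_i$ defines $f_i=\partial f/\partial z_i\in\KK$. Near a generic point, $f$ is an analytic function of $z$ in the usual sense. Hence the $f_i$ are again functions of $z$, and $f_{is}=f_{si}$.

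A derivation \emph{respects} $\Lambda$ if it agrees on $\Lambda$ with some vector field. It then kills any real constant in $\Lambda$, and it obeys the chain rule for any analytic relation among the entries of $\Lambda$.

\begin{lemma}[Virtual interventions]\label{lem:int}
For every $n$ there is $\nu(n)$ with the following property. Let $u:U\to\RR^m$ be analytic with independent gradients, and let $F=\Phi(u)$ with $\Phi$ free to order $\nu(n)$. Take at most $n$ lists $\Lambda_b$ of length at most $n$, such that $u$ is not a function of any one of them. Call a derivation \emph{admissible} if it kills $y$ and respects each $\Lambda_b$.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item For every vector $\xi$ over $\KK$, some admissible $\delta$ satisfies $\delta F=\nabla\Phi(u)\,\delta u+\xi$.
\item Suppose that every admissible $\delta$ kills $u$. Let $f$ be a function of $u$, and let $c$ be a vector over $\KK$ with $\delta f=c\cdot\delta F$ for all admissible $\delta$. Then $c$ is a function of $u$.
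\end{enumerate}
\end{lemma}

\textit{Proof.} Let $\Omega$ be the $\KK$-vector space of K\"ahler differentials of $\KK$ over $\QQ$. We use three standard facts \citep[Chapter 16]{eisenbud}, \citep{johnson}. Derivations $\delta$ correspond to linear functionals on $\Omega$, through $df\mapsto\delta f$. Elements that are algebraically independent over $\QQ$ have linearly independent differentials. Each $\partial_k$ acts on $\Omega$ by $\partial_k(g\,df)=(\partial_kg)\,df+g\,d(\partial_kf)$. We let $V=\sum_kc_k\partial_k$ act by $V\eta:=\sum_kc_k\,\partial_k\eta$.

For a function $f$ of a list $z$ with independent gradients, put $\omega_z(f):=df-\sum_if_i\,dz_i$. Substituting $\partial_kf=\sum_if_i\,\partial_kz_i$ and using $f_{is}=f_{si}$ gives
\begin{equation}\label{eq:contact}
V\omega_z(f)=\sum_i(Vz_i)\,\omega_z(f_i).
\end{equation}
Let $z_b$ be a maximal sublist of $\Lambda_b$ with independent gradients. Let $\Omega_b$ be the span of the forms $\omega_{z_b}(f)$, $f\in\Lambda_b$. A derivation respects $\Lambda_b$ exactly when its functional vanishes on $\Omega_b$. The functional of a vector field vanishes on every form $\omega_z(f)$.

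\textbf{Claim.} There is $\nu_0(n)$ such that, if $\Phi$ is free to order $\nu_0(n)$, the forms $\omega_u(F_i)$ are linearly independent modulo $\sum_b\Omega_b$.

Suppose that $\eta:=\sum_ic_i\omega_u(F_i)=\sum_b\eta_b$, with $c\ne0$ and $\eta_b\in\Omega_b$. Choose vector fields $V_b$ with $V_b\Lambda_b=0$ and $V_bu\ne0$. We eliminate the $\eta_b$ one at a time. Let $P_0$ be the identity, and suppose that $P_{b-1}$ is a differential operator of order $p$. By \eqref{eq:contact}, $P_{b-1}\eta_b$ lies in the span of the forms $\omega_{z_b}(\partial^\alpha f/\partial z_b^\alpha)$ with $f\in\Lambda_b$ and $|\alpha|\le p$. This span has dimension at most $n(p+1)^n$. It is stable under $V_b$, which kills its generators. The first linear dependence among the forms $V_b^sP_{b-1}\eta_b$, $s=0,1,\dots$, therefore gives an operator
\[
P_b:=\Big(V_b^{q_b}+\sum_{s<q_b}g_sV_b^s\Big)P_{b-1},\qquad g_s\in\KK,\quad q_b\le n(p+1)^n,
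\]
that kills $\eta_1,\dots,\eta_b$. The last operator $P$ kills $\eta$, and its order $q=\sum_bq_b$ is bounded by a number $\nu_0(n)$.

On the other hand, \eqref{eq:contact} gives $P\eta=\sum_i\sum_{|\alpha|\le q}c_{i\alpha}\,\omega_u(\partial^\alpha\Phi_i(u))$. In indeterminates $X=(X_1,\dots,X_m)$, the top coefficients satisfy
\[
\sum_{|\alpha|=q}c_{i\alpha}X^\alpha=c_i\prod_b(V_bu\cdot X)^{q_b},
\]
so they are not all zero. By freeness, the differentials of the $u_s$ and the $\partial^\alpha\Phi_i(u)$, $|\alpha|\le q$, are independent. Hence so are the forms $\omega_u(\partial^\alpha\Phi_i(u))$, and $P\eta\ne0$. This contradiction proves the claim.

Let $\nu(n):=\nu_0(n+n^2)$. For (a), take a functional that vanishes on $\sum_b\Omega_b$ and equals $\xi_i$ on $\omega_u(F_i)$. Subtract the vector field $\sum_k(\delta y_k)\partial_k$ from the corresponding derivation $\delta$. The result kills $y$ and has the same values on all forms $\omega_z(f)$.

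For (b), the same subtraction shows that every functional vanishing on $\sum_b\Omega_b$ vanishes on $\omega_u(f)-\sum_ic_i\omega_u(F_i)$. So this form lies in $\sum_b\Omega_b$. Apply a vector field $V$ with $Vu=0$. By \eqref{eq:contact}, we get $\sum_i(Vc_i)\omega_u(F_i)\in\sum_b\Omega_b^+$, where $\Omega_b^+$ belongs to the list $\Lambda_b$ enlarged by its first derivatives in $z_b$. The claim applies to the enlarged lists, so $Vc=0$. $\blacksquare$

\begin{lemma}[Pooling]\label{lem:pool}
For $h\in[H]$, let $S^h=Z^h(1,\bar v^h)$ and $\tilde S^h=\tilde Z^h(1,\tilde{\bar v}^h)$ lie in $\KK^{d+1}$, with $Z^h,\tilde Z^h\ne0$. Let $\Delta_k$, $k\in\cT$, be at least three families of derivations. Suppose that:
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $\delta\delta'S=\delta\delta'\tilde S=0$ whenever $\delta$ and $\delta'$ are in different families;
\item the vectors $\delta S$ span $\KK^{m+H}$, even after any two families are removed;
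\item $\delta\tilde{\bar v}=T\,\delta\bar v$ for one invertible matrix $T$ over $\KK$ and all $\delta$ in the families.
\end{enumerate}
Then $\tilde S^h=M_hS^{\sigma(h)}$ for a permutation $\sigma$ and invertible matrices $M_h$ that are killed by all the families.
\end{lemma}

\textit{Proof.} Let $\Pi:\KK^{m+H}\to\KK^m$ act on block $h$ by $(z_0,z)\mapsto(z-z_0\bar v^h)/Z^h$. Then $\delta\bar v=\Pi\,\delta S$. The map $\Pi$ is onto, and its kernel is spanned by the $H$ blocks $S^{h}$. Fix $h$, and define $\tilde\Pi:\KK^{d+1}\to\KK^d$ in the same way from $\tilde S^h$. Let $T_h\ne0$ be the $h$-th block row of $T$. By (ii) and (iii),
\begin{equation}\label{eq:moves}
\text{after any one family is removed, some remaining $\delta$ has }\delta\tilde{\bar v}^h\ne0 .
\end{equation}
The span $\cW$ of the vectors $(\delta S,\delta\tilde S^h)$ lies in the space $\mathcal U:=\{(z,\tilde z):\tilde\Pi\tilde z=T_h\Pi z\}$, which has dimension $m+H+1$.

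Suppose that $\cW=\mathcal U$. Call a family essential if removing it shrinks the span. Removing two essential families would lower the dimension by at least two, contrary to (ii). So at most one family is essential. If $\delta$ belongs to any other family, then by (i) $\cW$ is spanned by vectors that $\delta$ kills, and hence $\delta\cW\subset\cW$. Since $(0,\tilde S^h)\in\cW$, we get $\tilde\Pi\,\delta\tilde S^h=0$. This contradicts \eqref{eq:moves}.

Thus $\cW$ is the graph of a matrix $M=(M^1,\dots,M^H)$, with $\delta\tilde S^h=M\delta S$ and $\tilde\Pi M=T_h\Pi$. Applying a derivation from one family to the equations of the other families shows that it kills $M$. Since $M$ maps $\ker\Pi$ into $\ker\tilde\Pi$, we have $M^{i}S^{i}=c_i\tilde S^h$ with $c_i\in\KK$. Every $\delta$ kills $\tilde S^h-MS=(1-\sum_ic_i)\tilde S^h$, so \eqref{eq:moves} gives $\sum_ic_i=1$.

If $c_i=0$, then differentiating $M^iS^i=0$ gives $M^i=0$. If $c_i\ne0$, then differentiating and applying $\tilde\Pi$ gives $\tilde\Pi M^i\delta S^i=c_iT_h\Pi\,\delta S$, so $T_h$ vanishes outside block column $i$. Hence exactly one index $i=\sigma(h)$ has $c_i\ne0$, and $\tilde S^h=M^iS^i$. As $T$ is invertible, $\sigma$ is a permutation and $T_h$ is onto. The image of $M^i$ contains $\tilde S^h$ and is mapped onto $\KK^d$ by $\tilde\Pi$, so $M_h:=M^i$ is invertible. $\blacksquare$

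\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textit{Proof.} Let $J_{\tilde\theta}=J_\theta$. For fixed $x$, all quantities of both models lie in $\KK$. We first match the nodes of the two models and then treat the layers in order.

Every application of Lemma~\ref{lem:int} includes the following \emph{basic lists}:
\begin{itemize}[leftmargin=0.6cm]
\item one list containing the entries of all matrices $B^\ell_h,W^\ell,O^\ell$ and of $r^0_I$, for both models;
\item the list $(y_k,r^0_k,\tilde r^0_k)$, for each $k<I$;
\item the list $(\log w,w)$, for each exponential $w=w^{\ell h}_{jk}$ of either model;
\item the list $(u_b,r_b)$, for each node $b$ of either model that is not long.
\end{itemize}
If $a$ is long, then $u_a$ is not a function of any basic list. Indeed, the gradients of a list of the first three kinds have rank at most $1<m$. A list of the last kind occurs only in causal models and does not depend on $y_k$ for long $k$, so Assumption~\ref{as:contexts}(a) applies. An admissible derivation kills the weights and the input states. It passes by the chain rule through every attention operation, and through every node whose list it respects.

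The number and the lengths of all lists used below are bounded by some $n$ that depends only on $m,L,I$. In Assumption~\ref{as:maps} we take $\nu:=\max\{2,\nu(n)\}$.

\subsection{Matching the nodes}\label{app:match}

Fix $x$ and a long node $a$. Suppose that $u_a$ is not a function of $\tilde u_b$ for any long $b$. Apply Lemma~\ref{lem:int}(a) to $r_a$, with the basic lists, the lists $(u_b,r_b)$ for long $b\ne a$, and the lists $(\tilde u_b,\tilde r_b)$ for all long $b$. The lists $(u_b,r_b)$ are allowed by Assumption~\ref{as:contexts}(a). The resulting $\delta$ kills every quantity of the second model, so $\delta J_{\tilde\theta}=0$. But $\delta J_\theta=(\partial J/\partial r_a)\cdot\xi$ is nonzero for suitable $\xi$, a contradiction.

So $u_a$ is a function of $\tilde u_{\pi(a)}$ for some long node $\pi(a)$. Both lists have $m$ entries and the gradients of $u_a$ are independent. Hence each list is a function of the other, and $T_a:=\partial\tilde u_{\pi(a)}/\partial u_a$ is invertible. By Assumption~\ref{as:contexts}(a), $\pi$ is injective, so it permutes the long nodes.

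An \emph{intervention at $a$} is a derivation that kills $y$ and respects the basic lists and the lists
\[
\Lambda_b:=(u_b,\;r_b,\;\tilde u_{\pi(b)},\;\tilde r_{\pi(b)},\;T_b),\qquad b\text{ long},\ b\ne a .
\]
The entries of $\Lambda_b$ are functions of $u_b$, so Lemma~\ref{lem:int} applies. An intervention at $a$ kills all $u_b$ in layers up to that of $a$, and all $\tilde u_b$ in layers up to that of $\pi(a)$. It satisfies $\delta\tilde u_{\pi(b)}=T_b\,\delta u_b$ for long $b$, and $\delta r_a$ can be prescribed freely.

Let $a=(\ell-1,k)$ and $b=(\ell,j)$ be long, with $k\in\cV(j)$. By Assumption~\ref{as:contexts}(b), some intervention at $a$ has $\delta u_b\ne0$, and hence $\delta\tilde u_{\pi(b)}\ne0$. So $\pi(b)$ lies in a later layer than $\pi(a)$. Every long node belongs to a chain $(1,k),\dots,(L-1,k),(L,I)$ of $L$ long nodes. Therefore $\pi$ preserves layers.

\subsection{The first layer}\label{app:first}

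We drop layer indices and write $r_k=r^0_k$. The quantities $r_k,S_j,u_j$ of both models are analytic on $\RR^{I-1}$, so identities among them extend beyond $U$.

Fix $x$ and a long node $(1,j)$, and let $\pi(1,j)=(1,j')$. The set $\cT:=\cV(j)\setminus\{j,j',I\}$ has at least $m+H+2$ elements. For $k\in\cT$ we have $\tilde O\,\partial_k\tilde{\bar v}_{j'}=T_{(1,j)}O\,\partial_k\bar v_j$. The vectors $\partial_k\bar v_j$ span $\KK^m$ by Assumption~\ref{as:contexts}(c), so $\tilde O$ is invertible. Lemma~\ref{lem:pool} with $\Delta_k=\{\partial_k\}$ gives
\begin{equation}\label{eq:first}
\tilde S^h_{j'}=M_hS^{\sigma(h)}_j,\qquad M_h\text{ invertible and independent of }y_k\text{ for }k\in\cT .
\end{equation}

\textbf{Step 1: the form of $M_h$.} Fix generic values of the variables outside $\cT$. Fix $h$ and drop the head indices, which are $h$ in the second model and $\sigma(h)$ in the first. Let $E_z$ be the unipotent linear map $(s_0,s)\mapsto(s_0,s+s_0z)$ of $\RR^{1+d}$. Put
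\[
\kappa:=B^\top r_j,\qquad \phi(t):=e^{\kappa\cdot\lambda(t)}(1,W\lambda(t)),\qquad \gamma_k:=e^{\kappa\cdot e_k},\qquad z_k:=We_k .
\]
The $k$-th summand of $S_j$ is $\phi_k=\gamma_kE_{z_k}\phi(y_k)$. Define the same objects for the second model, using $\tilde r_{j'}$. By Assumption~\ref{as:contexts}(c), on some interval we can write $\dot\phi=\mu\,(1,\psi)$ with $\mu\ne0$ and $\dot\psi\ne0$.

Differentiating \eqref{eq:first} in $y_k$ shows that $j'$ sees $k$, and that $\tilde\gamma_kE_{\tilde z_k}\dot{\tilde\phi}=\gamma_k\mu\,M(1,\psi+z_k)$ for $k\in\cT$. The $z_k$ affinely span $\RR^d$, so the right sides span $\RR^{1+d}$. Hence the first coordinate $\tilde\mu$ of $\dot{\tilde\phi}$ is nonzero. Writing $\dot{\tilde\phi}=\tilde\mu\,(1,\tilde\psi)$ and $\alpha:=\tilde\mu/\mu$, we get
\begin{equation}\label{eq:curve}
M(1,\psi(t)+z_k)=\alpha(t)\,(\tilde\gamma_k/\gamma_k)\,(1,\tilde\psi(t)+\tilde z_k),\qquad k\in\cT .
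\end{equation}
Suppose that $\tilde\gamma_k/\gamma_k$ takes two values. Subtracting the first coordinates of the two equations shows that $\alpha$ is constant. Differentiating then gives $M(0,\dot\psi)=\alpha(\tilde\gamma_k/\gamma_k)(0,\dot{\tilde\psi})$. The left side is nonzero and does not depend on $k$, a contradiction.

So $\tilde\gamma_k/\gamma_k$ does not depend on $k$, and the first coordinate of $M(0,z_k-z_{k'})$ vanishes for all $k,k'\in\cT$. Therefore $M(s_0,s)=\varrho\,(s_0,A_hs+s_0c_h)$, with $\varrho\ne0$ and $A_h$ invertible. By \eqref{eq:curve},
\begin{equation}\label{eq:const}
\tilde\gamma_k/\gamma_k\quad\text{and}\quad\tilde z_k-A_hz_k\quad\text{do not depend on }k\in\cT .
\end{equation}

\textbf{Step 2: $j'=j$.} By \eqref{eq:const} and analyticity, for all $h$ and all $k,k'\in\cT$,
\begin{equation}\label{eq:query}
\tilde r_{j'}^\top\tilde B_h(\tilde e_k-\tilde e_{k'})=r_j^\top B_{\sigma(h)}(e_k-e_{k'}).
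\end{equation}
If $j<I$ and $j'\ne j$, the left side does not depend on $y_j$. Then $B_h^\top\dot\lambda=0$ for all $h$, so $\lambda$ is constant by Assumption~\ref{as:weights}. This contradicts Assumption~\ref{as:contexts}(c). So $\pi$ fixes each long node $(1,j)$ with $j<I$, and hence it fixes $(1,I)$.

\textbf{Step 3: the input states.} Take $j=I$, so that $\cT=[I-1]$, and call the two quantities in \eqref{eq:const} $\alpha_*$ and $z_*$. Since $ME_z=E_{A_hz}M$,
\[
\tilde\phi_k-M\phi_k=\gamma_kE_{A_hz_k}\,b(y_k),\qquad b:=\alpha_*E_{z_*}\tilde\phi-M\phi .
\]
Change one label $x_k$, $k<I$, so that $\gamma_k$ changes; Assumption~\ref{as:contexts}(c) permits this. The other summands are unchanged. They determine $\sigma$ and $M$ through the derivatives of \eqref{eq:first}, and they determine $\alpha_*$, $z_*$ and $b$. Since \eqref{eq:first} holds for both label sequences, $\gamma_kE_{A_hz_k}b(y_k)$ is unchanged as well. A unipotent map has no eigenvalue other than $1$, so $b=0$.

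Thus $\tilde\phi_k=M\phi_k$ for $k<I$. By \eqref{eq:first}, the same holds for the summand $k=I$. So the attention weights of the target agree. Let $A$ be the $m\times m$ matrix with block $A_h$ in position $(h,\sigma(h))$ and zeros elsewhere, and let $c:=(c_h)_h$. Then $\tilde W\tilde r_k=AWr_k+c$ for all $k$. The $r_k$ affinely span $\RR^m$, so $\tilde W$ is invertible and
\[
\tilde r_k=Gr_k+g,\qquad G:=\tilde W^{-1}AW,\qquad g:=\tilde W^{-1}c .
\]
Changing any one label leaves an affinely spanning set of states unchanged. So $G$ and $g$, and with them $A$, $c$ and $\sigma$, do not depend on $x$. Put $C_1:=\tilde OAO^{-1}$.

\textbf{Step 4: the case $L=1$.} Here $\tilde u_I=C_1u_I+o$ with $o:=R(\tilde r_I-C_1r_I)+\tilde Oc$, which does not depend on $y$. The values of $u_I$ cover an open set, so $\tilde\Phi^1(z)=\Phi^1(C_1^{-1}(z-o))$ on the connected domain of $\tilde\Phi^1$. If $R=0$, then $o$ does not depend on $x$. If $R=1$, the same holds because $\Phi^1$ has no translation invariance. This proves the theorem for $L=1$.

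\textbf{Step 5: the case $L\ge2$.} Taking $y_k=y_{k'}$ in Step 3 gives $\tilde e_k-\tilde e_{k'}=G(e_k-e_{k'})$ for $k,k'<I$. So, by \eqref{eq:const}, every long position $j$ yields the same $A$ and $\sigma$. Equation \eqref{eq:query} becomes
\[
G^\top\tilde B_h^\top(Gr_j+g)=B_{\sigma(h)}^\top r_j .
\]
The states at long positions affinely span $\RR^m$. Hence $G^\top\tilde B_hG=B_{\sigma(h)}$ and $\tilde B_h^\top g=0$ for all $h$. Then $B_h^\top G^{-1}g=0$ for all $h$, so $g=0$. With $G_1:=G$, it follows that all first-layer attention weights agree, and
\begin{equation}\label{eq:offset}
\tilde u^1_j=C_1u^1_j+o_j,\qquad o_j:=R\,(G_1-C_1)\,r^0_j ,
\end{equation}
for all positions and inputs. For long $j$, differentiating in $y_k$, $k\in\cT$, gives $T_{(1,j)}=C_1$. So $o_j$ does not depend on $y$ when $j$ is long. We show below that all $o_j$ vanish.

\subsection{The later layers}

Let $\ell\ge2$ and fix $x$. For long $k$ we may assume that
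\begin{equation}\label{eq:ind}
\tilde u^{\ell-1}_k=C_{\ell-1}u^{\ell-1}_k+o_k
\end{equation}
with real vectors $o_k$. For $\ell=2$ this is \eqref{eq:offset}. For $\ell>2$ it holds by induction with $o_k=0$, for all positions and inputs. By Assumption~\ref{as:contexts}(a), $\pi$ then fixes the long nodes of layer $\ell-1$. We write $r_k=r^{\ell-1}_k$ and drop the index $\ell$ from the quantities of layer $\ell$. Let $\pi(\ell,I)=(\ell,j')$ and $T:=T_{(\ell,I)}$.

\textbf{Step 1: one family of derivations per position.} Let $k$ be long. An intervention at $(\ell-1,k)$ kills $r_{k'}$ and $\tilde r_{k'}$ for all $k'\ne k$, so
\[
(\partial\tilde u_{j'}/\partial\tilde r_k)\,\delta\tilde r_k=T\,(\partial u_I/\partial r_k)\,\delta r_k .
\]
The matrix on the right is invertible and $\delta r_k$ is arbitrary. Hence the matrix on the left is invertible, and in particular $j'$ sees $k$. It follows that $\delta\tilde r_k=N_k\,\delta r_k$ for a matrix $N_k$ that does not depend on $\delta$. By Lemma~\ref{lem:int}(b), $N_k$ is a function of $u^{\ell-1}_k$.

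Append $N_k$ to the list $\Lambda_{(\ell-1,k)}$, for every long $k$. By Lemma~\ref{lem:int}(a) for the enlarged lists, there are interventions $\delta_{k,1},\dots,\delta_{k,m}$ at $(\ell-1,k)$ such that $\delta_{k,i}r_k$ is the $i$-th unit vector. Call this family $\Delta_k$. For long $k'\ne k$ it kills $u^{\ell-1}_{k'}$, and therefore it kills $N_{k'}$.

Let $\cT$ be the set of long positions other than $I$ and $j'$, so that $|\cT|\ge m+2\ge4$. For $k\in\cT$, the vectors $\delta_{k,i}S_I$ and $\delta_{k,i}\tilde S_{j'}$ are polynomials over $\QQ$ in the weights and in $r_k,\tilde r_k,r_I,\tilde r_{j'},N_k,w_{Ik},\tilde w_{j'k}$. This gives condition (i) of Lemma~\ref{lem:pool}. Assumption~\ref{as:contexts}(b) gives (ii). The relation $\tilde O\,\delta\tilde{\bar v}_{j'}=TO\,\delta\bar v_I$ shows that $\tilde O$ is invertible and gives (iii). Thus $\tilde S^h_{j'}=M_hS^{\sigma(h)}_I$, where $M_h$ is invertible and is killed by $\Delta_k$ for all $k\in\cT$.

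\textbf{Step 2: matching single summands.} Fix $k\in\cT$ and $h$, and drop head indices as before. Let $\phi=w\,(1,Wr_k)$ and $\tilde\phi=\tilde w\,(1,\tilde W\tilde r_k)$ be the $k$-th summands of $S_I$ and $\tilde S_{j'}$. Put $b:=\tilde\phi-M\phi$.

We can solve for $M$ using the families in $\cT\setminus\{k\}$. Also, $-b$ is the sum of the corresponding differences over the other positions. So the entries of $M$ and $b$ lie in the field generated over $\QQ$ by the weights, by $r_{k'},\tilde r_{k'}$ and the exponentials $w_{Ik'},\tilde w_{j'k'}$ of all heads for $k'\ne k$, and by $N_{k'}$ for $k'\in\cT\setminus\{k\}$. The family $\Delta_I$ maps this field into its extension by the entries of $N_I$, and $\Delta_k$ kills that extension.

Choose $\xi,\zeta\in\QQ^m$ with $W_i\xi\ne0$ and $\zeta^\top B_i\xi\ne0$ for all heads $i$. Put $\delta:=\sum_i\xi_i\delta_{k,i}$, and let a dot denote $\sum_i\zeta_i\delta_{I,i}$. Let $\LL$ be the field $\ker\delta$. By the previous paragraph, $M,b,\dot M,\dot b$ have entries in $\LL$. The element $t:=\xi\cdot r_k/\|\xi\|^2$ satisfies $\delta t=1$, $\dot t=0$ and $r_k-t\xi\in\LL^m$. Moreover $\delta w=\mu w$, where $\mu:=r_I^\top B\xi\in\LL$ is nonzero because $\dot\mu\ne0$. So $t$ is transcendental over $\LL$, and the spaces $\LL[t]w^s$ lie in generalized eigenspaces of $\delta$ with distinct eigenvalues $s\mu$. The monomials $t^iw^s$ are therefore linearly independent over $\LL$.

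Write $M(1,Wr_k)=P:=P_0+tP_1$. The vectors $P_0=M(1,W(r_k-t\xi))$ and $P_1=M(0,W\xi)$ are independent. Write $\dot w=(\alpha_0+\alpha_1t)w$, where $\alpha_1=\zeta^\top B\xi\ne0$. Then
\[
\tilde\phi=wP+b,\qquad \dot{\tilde\phi}=w\big[(\alpha_0+\alpha_1t)P+\dot P_0+t\dot P_1\big]+\dot b ,
\]
with all coefficients in $\LL$. The coefficient of $t^2w$ in $\dot{\tilde\phi}$ is $\alpha_1P_1\ne0$. If $j'\ne I$ we would have $\dot{\tilde\phi}=0$, so $j'=I$. Hence $\cT$ consists of all long positions other than $I$.

Since $\Delta_I$ kills $\tilde r_k$, the vector $\dot{\tilde\phi}$ is a multiple of $\tilde\phi$, so the exterior product $\dot{\tilde\phi}\wedge\tilde\phi$ is zero. Its coefficients of $t^2w^2$, $t^2w$ and $tw$ give
\[
\dot P_1\wedge P_1=0,\qquad \alpha_1P_1\wedge b=0,\qquad(\alpha_0P_1+\alpha_1P_0+\dot P_1)\wedge b+\dot b\wedge P_1=0 .
\]
By the first two equations, $\dot P_1$, $b$ and hence $\dot b$ are multiples of $P_1$. The third then reads $\alpha_1P_0\wedge b=0$. So $b=0$, that is, $\tilde\phi=M\phi$.

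\textbf{Step 3: the form of $M_h$.} We now know that $(1,\tilde W_h\tilde r_k)$ is proportional to $M_h(1,W_{\sigma(h)}r_k)$ for every $h$. So a $\KK$-linear combination of the $\delta_{k,i}$ that kills $\tilde W\tilde r_k$ also kills $Wr_k$, and must be trivial. Hence $\tilde WN_k$ is invertible, and so is the stacked matrix $\tilde W$.

It follows that $\tilde r_k$, and with it the score $\log\tilde w=\tilde r_I^\top\tilde B_h\tilde r_k$, is a rational function of $t$ over $\LL$. Let $\rho_0,\rho_1$ be the first coordinates of $P_0,P_1$. Then $\tilde w=w(\rho_0+\rho_1t)$, so the derivative of this rational function is
\[
\delta\tilde w/\tilde w=\mu+\rho_1/(\rho_0+\rho_1t).
\]
The derivative of a rational function has no simple pole, so $\rho_1=0$. The permitted vectors $\xi$ span $\QQ^m$, and so $M_h(s_0,s)=\varrho_h(s_0,A_hs+s_0c_h)$. Form $A$ and $c$ as in Section~\ref{app:first}. For all $k\in\cT$ we obtain
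\begin{equation}\label{eq:aff}
\tilde w^h_{Ik}=\varrho_hw^{\sigma(h)}_{Ik},\qquad\tilde W\tilde r_k=AWr_k+c,\qquad\tilde{\bar v}_I=A\bar v_I+c .
\end{equation}
So far $\varrho_h$, $A$ and $c$ have entries in $\KK$, and are killed by $\Delta_k$ for $k\in\cT$.

\textbf{Step 4: the coefficients are real constants.} Applying these families to the last identity in \eqref{eq:aff} gives $T=\tilde OAO^{-1}$, so they kill $T$. They respect $\Lambda_{(\ell,I)}$, whence $\sum_s(\partial T/\partial u_{I,s})\,\delta u_{I,s}=0$. The vectors $\delta u_I$ span $\KK^m$, so $T$ is a real matrix $C$, and $\tilde u_I-Cu_I$ is a real vector. Thus $A$ and $G:=\tilde W^{-1}AW$ are real. They are rational in $C$ and the weights, and $C$ belongs to a respected list. So $\Delta_I$ kills $C$, $A$ and $G$.

By \eqref{eq:aff}, $\tilde r_k=Gr_k+g$ for $k\in\cT$, where $g:=\tilde W^{-1}c$. In particular $N_k=G$, and $\Delta_I$ kills $g$. Logarithmic differentiation of the first identity in \eqref{eq:aff} by $\Delta_k$ gives $G^\top\tilde B_h^\top\tilde r_I=B_{\sigma(h)}^\top r_I$. Stack these equations over $h$ as $\tilde{\mathbf B}\tilde r_I=\mathbf Br_I$. The real matrix $\mathbf B$ is injective by Assumption~\ref{as:weights}. Applying $\Delta_I$ gives $\tilde{\mathbf B}N_I=\mathbf B$. So $\tilde{\mathbf B}$ is injective, $N_I$ is real, and $\tilde r_I=N_Ir_I$. Finally,
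\[
\tilde u_I-Cu_I=R\,(\tilde r_I-Cr_I)+\tilde O\tilde Wg .
\]
Applying $\Delta_I$ gives $R(N_I-C)=0$. So the first term on the right vanishes, and $g$ is real.

\textbf{Step 5: all positions and inputs.} For $k\in\cT$, the values of $u^{\ell-1}_k$ cover an open set. By \eqref{eq:ind} and analytic continuation,
\[
\tilde\Phi^{\ell-1}(z)=G\,\Phi^{\ell-1}\big(C_{\ell-1}^{-1}(z-o_k)\big)+g
\]
on the domain of $\tilde\Phi^{\ell-1}$. Nonzero offsets are possible only if $\ell=2$ and $R=1$. In that case the $o_k$, $k\in\cT$, are all equal, because $\Phi^1$ has no translation invariance. Then \eqref{eq:offset} gives $(G_1-C_1)(e_k-e_{k'})=0$ for $k,k'\in\cT$, so $G_1=C_1$. Thus the offsets vanish for all positions and inputs, which also completes the first layer.

Consequently $\tilde r_k=Gr_k+g$ for all positions and inputs. By Assumption~\ref{as:maps}, the Jacobian determinant of $\Phi^{\ell-1}$ is not identically zero, so the values of $r_I$ cover an open set. Comparing with $\tilde r_I=N_Ir_I$ gives $N_I=G$ and $g=0$. We have now shown
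\[
G^\top\tilde B_hG=B_{\sigma(h)},\qquad\tilde WG=AW,\qquad\tilde OA=CO,\qquad R(G-C)=0 .
\]
With $G_\ell:=G$, $C_\ell:=C$ and $\sigma_\ell:=\sigma$, these relations give \eqref{eq:id} and \eqref{eq:weights} for layer $\ell$, and we have \eqref{eq:maps} for layer $\ell-1$. This closes the induction. For the readout, \eqref{eq:maps} follows from $\tilde\Phi^L(C_Lu^L_I)=\Phi^L(u^L_I)$ by analytic continuation. $\blacksquare$

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\textit{Proof.} Since $m\ge2$, the length satisfies \eqref{eq:length}. Fix $x$ and write $S=S^1_I$. Then $J_\theta=F(S)$, where $F(z_0,z):=\Phi^1(u)$ and $u=Rr^0_I+Oz/z_0$. Define $\tilde S$ and $\tilde F$ likewise. We have
\[
\nabla F(z_0,z)\cdot(b_0,b)=z_0^{-1}\,\nabla\Phi^1(u)\cdot(Ob+b_0Rr^0_I-b_0u).
\]
The hypothesis on $\Phi^1$ therefore implies that
\begin{equation}\label{eq:nondeg}
\text{no nonzero real vector is orthogonal to $\nabla F$ throughout a nonempty open set.}
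\end{equation}
The vectors $(\partial_kS,\partial_k\tilde S)\in\KK^{2m+2}$, $k<I$, are orthogonal to $(\nabla F(S),-\nabla\tilde F(\tilde S))$, and the $k$-th depends only on $y_k$. There are at least $2m+3$ of them, so they contain a minimal dependent set. Let $\cT$ be its index set and $\cW$ its span. By Assumption~\ref{as:contexts}(c), $|\cT|\ge m+2$ and $\cW$ projects onto the first factor.

For every $k<I$, the space $\cW$ is spanned by the vectors indexed by $\cT\setminus\{k\}$, which do not depend on $y_k$. Its reduced echelon basis is therefore real. The values of $S$ cover an open set, so by \eqref{eq:nondeg} $\cW$ contains no nonzero real vector of the form $(b,0)$. Thus $\cW$ is the graph of an invertible real matrix $M$, and $\nabla F(S)=M^\top\nabla\tilde F(\tilde S)$.

For $k\notin\cT$ we get $\nabla F(S)\cdot(\partial_kS-M^{-1}\partial_k\tilde S)=0$. With $y_k$ fixed, the values of $S$ still cover an open set. So \eqref{eq:nondeg} gives $\partial_k\tilde S=M\partial_kS$ for these $k$ too, and $\tilde S=M(S+b)$ with $b$ real. Both $F$ and $\tilde F$ are homogeneous of degree zero, so
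\[
0=\nabla\tilde F(\tilde S)\cdot\tilde S=\nabla F(S)\cdot(S+b)=\nabla F(S)\cdot b ,
\]
and $b=0$. If $\tilde Oz=0$ for a real $z$, then $M^{-1}(0,z)$ is orthogonal to $\nabla F(S)$, so $z=0$. We have shown that $\tilde O$ is invertible and that \eqref{eq:first} holds with $j=j'=I$, for every $x$. Steps 1, 3 and 4 of Section~\ref{app:first} use only these facts and Assumptions~\ref{as:weights} and~\ref{as:contexts}, and they finish the proof. $\blacksquare$

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\textit{Proof.} Take the degrees and widths so large that each family can match arbitrary derivatives up to order $\nu$ at any $I$ distinct points. For polynomials this is Hermite interpolation. Networks with a smooth nonpolynomial activation are dense in $C^\nu$ on compact sets \citep[Theorem 4.1]{pinkus}. So the derivative data of single units span the finite-dimensional space of all such data, and $I\binom{m+\nu}{m}$ units suffice. We repeatedly use that a nonzero analytic function vanishes only on a null set.

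\textbf{Assumption~\ref{as:maps}.} By interpolation, each nonzero rational polynomial in $u$ and the derivatives is nonzero at some point for some member of the family. So it vanishes identically only for a null set of parameters. There are countably many such polynomials.

\textbf{Assumption~\ref{as:weights}.} The conditions on the matrices and on the $e_k$ fail only on proper algebraic subsets. In all our families, the first coordinate of $\Phi^1$ has a limit in $[-\infty,\infty]$ along every ray. If it were invariant under a nonzero translation, it would be constant in that direction. Its Hessian determinant would then vanish identically, contrary to Assumption~\ref{as:maps}.

\textbf{Assumption~\ref{as:contexts}.} Fix $x$ and a point $y$ with distinct entries. Each condition follows from the nonvanishing of a minor that is analytic in the parameters and in $y$. So it suffices to meet each condition, separately, at one parameter value.

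The minors are rational in the exponentials $w$ and in the variables $Q^\ell_h$, $K^\ell_h$, $W^\ell$, $r^\ell_j$, $\nabla\Phi^\ell(u^\ell_j)$, $\dot\lambda(y_k)$ and $\ddot\lambda(y_k)$. Using the $p_k$ and interpolation, we can prescribe these variables freely, provided that the inputs $u^\ell_j$ within each layer are distinct.

The scores $\log w^{\ell h}_{jk}$ are linearly independent polynomials without constant term, since each is the only one to contain its monomial $(Q^\ell_h)_{11}(K^\ell_h)_{12}(r^{\ell-1}_j)_1(r^{\ell-1}_k)_2$. Exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. So the $w$ are algebraically independent over the other variables. To show that an expression is not identically zero, we may therefore give the $w$ any values that keep each $Z$ nonzero.

Say that a node at position $j$ \emph{copies} $k$ if, in every head, $w_{jk}=1$ and its other exponentials are $0$. Then $u_j=Rr_j+OWr_k$, and the first derivatives satisfy the same formula. Take the other variables generic. In particular, $W$, $R\,\mathrm{Id}+OW$ and the Jacobians of the feed-forward maps are invertible, and $\nabla\Phi^L\ne0$.
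\begin{itemize}[leftmargin=0.6cm]
\item If all nodes copy their own positions, the inputs within each layer are distinct. So the proviso above holds generically. The conditions $\partial J/\partial r_a\ne0$ and $\partial u_a/\partial y_k\ne0$ hold after redirecting at most one node at position $I$ to copy the position in question. Letting $(\ell,j)$ copy $k$ gives the first part of (b).

\item For the second part of (b), take $W=\mathrm{Id}$ and all $w=1$. Let $\kappa_h:=B_h^\top r_I$ be supported on block $h$, with $\kappa_h\cdot(r_k-r_{k'})\ne0$. A left null vector $(c_{0h},c_h)_h$ satisfies $c_h=-(c_{0h}+c_h\cdot W_hr_i)\,W_h\kappa_h$ for $i=k,k'$. So $c_h$ is a multiple of $W_h\kappa_h$ and is orthogonal to $W_h(r_k-r_{k'})$. Hence $c_h=0$, and then $c_{0h}=0$.

\item For (c), put $\kappa_h:=B_h^\top r_j$ and $\mu_h:=\kappa_h\cdot\dot\lambda(y_k)\ne0$. Block $h$ of $\partial_kS_j$ is $w^h_{jk}(\mu_h,\;W_h\dot\lambda(y_k)+\mu_hW_hr_k)$. These vectors span $\RR^{m+H}$ as $r_k$ and the $w^h_{jk}$ vary. Different columns have separate such variables, so we can choose $m+H$ independent columns one at a time. If $\ddot\lambda(y_1)=0$, while $\kappa_h\cdot\dot\lambda(y_1)$ and $W_h\dot\lambda(y_1)$ are nonzero, the first two derivatives of the curve in (c) are independent at $y_1$. The condition $\kappa_h\cdot\beta_1\ne\kappa_h\cdot\beta_2$ holds generically.

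\item For the rank of $\partial u_a/\partial y$, keep the first layer generic and let the later nodes copy their own positions. If $a$ is at position $j$, then $\partial u_a/\partial y$ is an invertible matrix times $\partial u^1_j/\partial y$, which has rank $m$ by (c).

\item Let $a\ne b$ be long, with the layer of $a$ at least that of $b$. Choose $k<I$ seen from $a$ and different from the positions of $a$ and $b$. Modify the previous choice by setting the first-layer exponentials $w_{jk}$ to $0$ for $j\ne k$, and letting $(1,k)$ copy $k$. Finally let $a$ copy $k$. Then $\partial u_b/\partial y$ still has rank $m$, since at least $m+H$ generic columns remain. Also $\partial_ku_b=0$, while $\partial_ku_a\ne0$. So the joint rank exceeds $m$. $\blacksquare$
\end{itemize}

\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

\textit{Proof.} Let $\varepsilon_1,\dots,\varepsilon_m$ be the unit vectors. For $s\in\{1,2\}$, define a first layer by
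\[
\tilde p_k=\varepsilon_k\ \ (k<I),\quad\tilde p_I=0,\quad\tilde\beta_i=i\,\varepsilon_{m-1},\quad\tilde\lambda(t)=t\,\varepsilon_m,\quad\tilde\lambda_{\rm mask}=\varepsilon_m,
\]
together with $\tilde B_h=s\,\varepsilon_m\varepsilon_m^\top$ and $\tilde W=\tilde O=\mathrm{Id}$. In every head, the target gives position $k<I$ the attention weight $a_k=e^{sy_k}/(e^s+\sum_{i<I}e^{sy_i})$. The map $y\mapsto a$ is an analytic diffeomorphism onto an open set; write $y(a)$ for its inverse. The first $I-1$ coordinates of $\tilde u^1_I$ equal $a$, and coordinate $m-1$ equals
\[
f_x(a):=\sum_{k<I}a_kx_k+\Big(1+R-\sum_{k<I}a_k\Big)x_I .
\]
The affine functions $f_x$ are pairwise distinct. Choose $U$ so that, for both values of $s$, no two of them agree at any point of $a(U)$. Given any $\theta\in\Theta$, define a readout on $a(U)\times\RR^{m-I+1}$ by Lagrange interpolation:
\[
\tilde\Phi^L(u):=\sum_{x\in[D]^I}J_\theta\big(x,y(a)\big)\prod_{x'\ne x}\frac{u_{m-1}-f_{x'}(a)}{f_x(a)-f_{x'}(a)},\qquad a:=(u_1,\dots,u_{I-1}).
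\]
If $L>1$, then $R=1$. In that case take $\tilde O^\ell=0$ for $\ell\ge2$ and let the feed-forward maps be identities, so that $\tilde u^L_I=\tilde u^1_I$.

Both values of $s$ give models in $\Theta$ that reproduce $J_\theta$ on $[D]^I\times U$. Their attention weights differ, so they cannot both satisfy \eqref{eq:id}. $\blacksquare$

\end{document}
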